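\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\suc}{Success}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\tW}{\widetilde{W}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
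\newtheorem{proposition}[theorem]{Proposition}

\title{Hardness of improving the meta-converse\\ for classical channel simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oufkir, Fawzi and Berta showed that a linear program, the meta-converse, determines up to a factor $1-\e^{-1}$ the best success probability for simulating a classical channel with $M$ messages and shared randomness. They left open whether a better ratio is hard to achieve. We prove two lower bounds for every fixed $0<\eps<\e^{-1}$. First, it is NP-hard to distinguish channels that can be simulated exactly from channels with success probability at most $1-\e^{-1}+\eps$. Second, and unconditionally, a semidefinite relaxation with ratio $1-\e^{-1}+\eps$ on alphabets of size $n$ must have size $n^{\Omega_\eps(M)}$, for every sufficiently large fixed $M$ as $n\to\infty$. For linear relaxations, $M$ may grow as a small power of $n$. The exponent is optimal up to its constant, since we reach this ratio with a linear program of size $n^{\e\eps M+O(1)}$. Both lower bounds extend, with threshold $1-\e^{-t}$, to codes that use $tM$ messages for a fixed $t\ge1$. The size bound also applies to channel coding.
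\end{abstract}

\section{Introduction}

\subsection{Motivation}

In channel simulation, a sender holding an input $x$ transmits one of $M$ messages, and the receiver has to produce a sample from $W(\cdot|x)$. With shared randomness (SR), the asymptotic cost for a memoryless channel is its capacity~\cite{BSST}. For a single use of an arbitrary channel, the basic converse is a linear program. It is called the meta-converse, and its value is the success probability with non-signaling (NS) assistance~\cite{CLMW,CRBT}. Oufkir, Fawzi and Berta~\cite{OFB} rounded this program by rejection sampling and obtained
\begin{align}\label{eq:OFB}
\suc^{\SR}(W,M')\ge\big(1-\e^{-M'/M}\big)\suc^{\NS}(W,M).
\end{align}
They also gave channels that attain this factor asymptotically. Such examples limit one particular linear program. They do not exclude that another algorithm, or a tighter converse, estimates $\suc^{\SR}$ more accurately. The hardness of doing so is left open in~\cite[Section~6]{OFB}.

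For channel coding, Barman and Fawzi~\cite{BF} derived the corresponding NP-hardness from Feige's theorem on maximum coverage~\cite{Feige}. This argument does not carry over. Coding amounts to maximizing a linear function over the polytope of channels that can be simulated with $M$ messages, whereas simulation asks for the distance of a given point from this polytope. A reduction therefore has to write down a point of the polytope. The natural candidate is an optimal cover, which the reduction does not know.

NP-hardness would also leave a second question unanswered. For fixed $M$ and alphabets of size $n$, enumerating all codebooks gives an exact linear program of size $n^{M+O(1)}$, while the meta-converse has size $O(n^2)$. Does any program of intermediate size, such as a fixed level of a semidefinite hierarchy, improve on $1-\e^{-1}$ by a constant?

\subsection{Overview of results}

All results concern classical channels and codes assisted by shared randomness. Fix $t\ge1$ and $0<\eps<\e^{-t}$.

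\begin{itemize}
\item It is NP-hard to distinguish $\suc^{\SR}(W,M)=1$ from $\suc^{\SR}(W,\lfloor tM\rfloor)\le1-\e^{-t}+\eps$ (Theorem~\ref{thm:np}). The case $t=1$ answers the question of~\cite{OFB}. The general case shows that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves the tradeoff~\eqref{eq:OFB} by a constant at any fixed ratio $M'/M\ge1$.

\item Every semidefinite relaxation of size less than $n^{cM}$ accepts, as exactly simulable with $M$ messages, a channel whose success probability with $\lfloor tM\rfloor$ messages is at most $1-\e^{-t}+\eps$ (Theorem~\ref{thm:size}). Here $c>0$ depends only on $t$ and $\eps$, the integer $M$ is sufficiently large, and $n$ is large in terms of $M$. For linear relaxations, the last condition can be weakened to $M\le n^c$. No complexity assumption is needed.

\item In the same range of parameters, the size bound holds for relaxations of channel coding that improve on the meta-converse of Polyanskiy, Poor and Verd\'u~\cite{PPV,Matthews} (Corollary~\ref{cor:coding}).

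\item For $0\le j\le M\le n$, there is a linear relaxation of size $O(n^{j+2})$ with ratio $1-(1-j/M)/\e$ (Proposition~\ref{prop:upper}). Hence, for large fixed $M$ and $n\to\infty$, the smallest linear or semidefinite relaxation with ratio $1-\e^{-1}+\eps$ has size $n^{\Theta_\eps(M)}$.
\end{itemize}

Both lower bounds use one test, which is a version of Feige's partition systems~\cite{Feige} (see also~\cite{Moshkovitz}). For NP-hardness, we hide the witness by randomly permuting the colours of a graph colouring, so that the resulting channel depends only on the graph. Feige, Halld\'orsson, Kortsarz and Srinivasan~\cite{FHKS} used this zero-knowledge idea for the domatic number.

For the size bound, we combine a sum-of-squares lower bound in the style of~\cite{Grigoriev,Schoenebeck,Tulsiani} with the lifting theorems of Lee, Raghavendra and Steurer~\cite{LRS} and of Kothari, Meka and Raghavendra~\cite{KMR}. In the application of~\cite{LRS} to constraint satisfaction, a solution is a long string and an instance consists of a few pointers into it. We exchange these roles: the code holds the pointers and the test holds the string. This keeps $M$ fixed as $n$ grows. Hashing the pointers then keeps the input alphabet polynomial and makes the encoder independent of the test.

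The closest earlier bound of the form $n^{\Omega(M)}$ that we know is due to Manurangsi~\cite{Manurangsi}. It concerns the running time for maximum coverage and assumes the gap exponential time hypothesis. Exponential lower bounds for linear and semidefinite formulations were recently given in~\cite{Exp}. We do not use them; for fixed $M$ our problem has an exact formulation of polynomial size, and the issue is the exponent.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For channels $W,\tW$ from $\cX$ to $\cY$, let
\[
\|W-\tW\|_{\TV}=\max_x\frac12\sum_y\big|W(y|x)-\tW(y|x)\big|.
\]
Let $\cC_M$ be the set of channels that can be realized with $M$ messages and shared randomness. Since all randomness can be shared, $\cC_M$ is the convex hull of the deterministic channels whose range has at most $M$ elements. For a set $\cR$ of channels, let
\[
\suc^{\cR}(W)=\sup_{\tW\in\cR}\big(1-\|W-\tW\|_{\TV}\big).
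\]
The choice $\cR=\cC_M$ defines $\suc^{\SR}(W,M)$. The meta-converse $\suc^{\NS}(W,M)$ is obtained from the set of channels satisfying $\tW(y|x)\le\zeta(y)$ for some $\zeta$ with $\sum_y\zeta(y)=M$.

A \emph{relaxation} is a set of channels $\cR\supseteq\cC_M$. It has \emph{ratio} $\alpha$ if $\suc^{\SR}(W,M)\ge\alpha\suc^{\cR}(W)$ for all $W$. It has \emph{semidefinite size} $r$ if it is an affine image of the intersection of an affine subspace with the cone of real positive semidefinite $r\times r$ matrices. \emph{Linear size} $r$ is defined in the same way with the cone $\mathbb{R}_{\ge0}^r$.

A \emph{test} is a distribution $\mu$ on $\cX$ together with a function $T:\cX\times\cY\to\{0,1\}$. A channel passes it with probability $\langle T,W\rangle=\sum_{x,y}\mu(x)T(x,y)W(y|x)$. Since $\langle T,W\rangle-\langle T,\tW\rangle\le\|W-\tW\|_{\TV}$, we have
\begin{align}\label{eq:test}
\suc^{\SR}(W,M')\le1-\langle T,W\rangle+\max_{\tW\in\cC_{M'}}\langle T,\tW\rangle .
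\end{align}

\section{Tests from projection games}\label{sec:test}

\subsection{Construction}

A \emph{projection game} $G$ consists of a simple bipartite graph on $\cU\cup\cV$ in which all $u\in\cU$ have the same positive degree, label sets $\Sigma$ and $\Gamma$, a set $\Sigma_u\subseteq\Sigma$ of \emph{admissible} labels for each $u$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge. A labeling $(a_u)_{u\in\cU}$, $(b_v)_{v\in\cV}$ satisfies the edge $uv$ if $a_u\in\Sigma_u$ and $\pi_{uv}(a_u)=b_v$. The value $\val(G)$ is the largest fraction of edges that one labeling satisfies. We set $M=|\cU|$.

Given $t\ge1$ and $0<\eps<\e^{-t}$, fix a power of two $k\ge2$ and constants $K,\delta$ with
\begin{align}\label{eq:constants}
\Big(1-\frac1k\Big)^{tk}\ge\e^{-t}-\frac\eps3,\qquad K=\Big\lceil\frac{3tk}{\eps}\Big\rceil,\qquad\delta=\frac{\eps}{3k^2K^2}.
\end{align}
Let $\cH$ be a family of functions $\Gamma\to[k]$ such that a uniformly random member takes independent uniform values on any set of at most $K$ points. We can take $|\cH|\le(2k|\Gamma|)^K$: embed $\Gamma$ in the smallest field of characteristic two with at least $k|\Gamma|$ elements, evaluate a random polynomial of degree less than $K$, and keep $\log_2k$ bits.

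\paragraph{Inputs} An input is a tuple $x=(v,u_1,\dots,u_k,h)$, where $u_1,\dots,u_k$ are neighbours of $v\in\cV$, not necessarily distinct, and $h\in\cH$. Under $\mu$, the vertex $v$ is the endpoint of a uniformly random edge, the $u_i$ are independent uniform neighbours of $v$, and $h$ is uniform and independent of the rest. Each $u_iv$ is then a uniform edge, so each $u_i$ is uniform in $\cU$.

\paragraph{Outputs} The output alphabet is $\cY=\cU\times\Sigma$. We set $T(x,(u,a))=1$ if and only if
\begin{align}\label{eq:T}
a\in\Sigma_u,\qquad u\text{ is adjacent to }v,\qquad\text{and}\qquad u_{i}=u\ \text{ for }\ i=h(\pi_{uv}(a)).
\end{align}
Note that $\cX$, $\cY$ and $\mu$ do not depend on the admissible sets.

\subsection{Completeness and soundness}

\begin{lemma}\label{lem:complete}
Every $y\in\cY$ satisfies $\sum_x\mu(x)T(x,y)\le1/M$. Moreover, consider a labeling with $\pi_{uv}(a_u)=b_v$ on all edges. The deterministic channel
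\begin{align}\label{eq:honest}
(v,u_1,\dots,u_k,h)\longmapsto(u,a_u),\qquad\text{where }u=u_{h(b_v)},
\end{align}
belongs to $\cC_M$. It passes the test with probability equal to the fraction of $u\in\cU$ with $a_u\in\Sigma_u$.
\end{lemma}

\begin{proof}
If an index $i$ is a function of $v$ and $h$, then $u_i$ is a uniform neighbour of $v$, hence uniform in $\cU$. For the first claim, fix $y=(u,a)$ and take $i=h(\pi_{uv}(a))$ when $v$ is adjacent to $u$, and $i=1$ otherwise. For the second, take $i=h(b_v)$. The range of~\eqref{eq:honest} has at most $M$ elements, and its output always meets the last two conditions in~\eqref{eq:T}.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\val(G)\le\delta$, then $\langle T,\tW\rangle\le1-\e^{-t}+\eps$ for all $\tW\in\cC_{\lfloor tM\rfloor}$.
\end{lemma}

\begin{proof}
By convexity, we may assume that $\tW$ is deterministic with range $S$, where $|S|\le tM$. Define
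\[
L_u=\{a\in\Sigma_u:(u,a)\in S\},\qquad P_i=\pi_{u_iv}(L_{u_i}),\qquad Z=\sum_{i=1}^k|L_{u_i}|.
\]
Then $\bE Z\le tk$. Call $(v,u_1,\dots,u_k)$ \emph{good} if $Z\le K$ and $P_1,\dots,P_k$ are pairwise disjoint. Markov's inequality gives $\Pr[Z>K]\le\eps/3$.

To bound the probability of an intersection, call $u$ \emph{light} if $1\le|L_u|\le K$, and choose a labeling at random. For light $u$, draw $a_u$ uniformly from $L_u$. Independently, for each $v$, draw a uniform neighbour $u'$. If $u'$ is light, draw a fresh uniform $a'\in L_{u'}$ and set $b_v=\pi_{u'v}(a')$. Choose the remaining labels arbitrarily. The expected fraction of satisfied edges is at least
\[
K^{-2}\Pr\big[u_1,u_2\text{ are light and }P_1\cap P_2\ne\emptyset\big],
\]
and it is at most $\delta$. A union bound over pairs of indices shows that a tuple fails to be good with probability at most $\eps/3+k^2K^2\delta=2\eps/3$.

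Now fix a good tuple. If $h(b)\ne i$ for all $i\in[k]$ and all $b\in P_i$, then no element of $S$ passes the test. These conditions concern at most $Z\le K$ distinct points of $\Gamma$, so they hold with probability at least $(1-1/k)^Z$. By Jensen's inequality and~\eqref{eq:constants},
\[
1-\langle T,\tW\rangle\ge\bE\Big(1-\frac1k\Big)^Z-\frac{2\eps}3\ge\Big(1-\frac1k\Big)^{tk}-\frac{2\eps}3\ge\e^{-t}-\eps.\qedhere
\]
\end{proof}

\section{NP-hardness}\label{sec:np}

\begin{theorem}\label{thm:np}
Fix $t\ge1$ and $0<\eps<\e^{-t}$. Given the matrix of a channel $W$ and an integer $M$, it is NP-hard to distinguish between
\[
\suc^{\SR}(W,M)=1\qquad\text{and}\qquad\suc^{\SR}(W,\lfloor tM\rfloor)\le1-\e^{-t}+\eps.
\]
This holds even if $\suc^{\NS}(W,M)=1$ and every $W(\cdot|x)$ is uniform on a set whose size depends only on $t$ and $\eps$.
\end{theorem}

The hard channels are thus obtained from the universal channels of~\cite{CLMW}, which serve as the tight examples in~\cite[Lemma~2.4]{OFB}, by keeping only some of the inputs.

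\begin{proof}[Proof of Theorem~\ref{thm:np}]
We reduce from the gap version of $3$-colouring in Lemma~\ref{lem:petrank}, with its constant $\eta_0$.

\paragraph{Game} Given a graph $H$, consider the projection game whose left vertices are the edges of $H$ and whose right vertices are the vertices of $H$, joined by incidence. A left label is one of the six proper colourings of an edge, and all are admissible. A right label is a colour, and the projections are restrictions. If every colouring of $H$ leaves a fraction $\eta_0$ of the edges monochromatic, this game has value at most $1-\eta_0/2$.

Let $G$ be its $\tau$-fold parallel repetition. By Lemma~\ref{lem:raz}, we can choose the constant $\tau$ so that $\val(G)\le\delta$ in this case. In $G$ we have $|\Sigma|=6^\tau$ and $|\Gamma|=3^\tau$, and every $b\in\Gamma$ has exactly $2^\tau$ preimages under every $\pi_{uv}$.

\paragraph{Channel} Let $(\mu,T)$ be the test of $G$, let $M=|\cU|$, and define
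\[
W(y|x)=6^{-\tau}\,T(x,y).
\]
For a fixed input $x$, each $b\in\Gamma$ yields $2^\tau$ passing outputs $(u,a)$, namely those with $u=u_{h(b)}$ and $\pi_{uv}(a)=b$. Every passing output arises from exactly one $b$. Hence there are $6^\tau$ passing outputs, $W$ is a channel, and $\langle T,W\rangle=1$. Since $|\cY|=6^\tau M$, the choice $\zeta(y)=6^{-\tau}$ shows that $\suc^{\NS}(W,M)=1$. As $k$, $K$ and $\tau$ are constants, $W$ can be computed from $H$ in polynomial time.

In the No case, Lemma~\ref{lem:sound} and~\eqref{eq:test} give $\suc^{\SR}(W,\lfloor tM\rfloor)\le1-\e^{-t}+\eps$. In the Yes case, fix a proper colouring of $H$ and use the following code.

\paragraph{Shared randomness} The parties share $\tau$ independent uniform permutations of the three colours. They label $G$ by using, in each coordinate, the fixed colouring composed with the permutation for that coordinate. This labeling satisfies all edges, and each $a_u$ is uniformly distributed on $\Sigma$.

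\paragraph{Encoding} On input $(v,u_1,\dots,u_k,h)$, the sender transmits $u_{h(b_v)}\in\cU$.

\paragraph{Decoding} On receiving $u$, the receiver outputs $(u,a_u)$.

\medskip
If $u$ is not adjacent to $v$, the output $(u,a)$ never occurs. Otherwise $b_v=\pi_{uv}(a_u)$, so this output occurs exactly when $a_u=a$ and $u_{h(\pi_{uv}(a))}=u$. Its probability is therefore $6^{-\tau}T(x,(u,a))$. The code uses $M$ messages and simulates $W$ exactly.
\end{proof}

Let $M^*(W,\eta)$ be the least number of messages with which error at most $\eta$ is achievable. The number $M^*(W,0)$ is also known as the signaling dimension~\cite{DC}.

\begin{corollary}\label{cor:np}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates
\begin{enumerate}
\item $\suc^{\SR}(W,M)$ with a constant ratio larger than $1-\e^{-1}$;
\item $M^*(W,\eta)$ within a factor $t$, for fixed $0<\eta<\e^{-1}$ and $1\le t<\ln(1/\eta)$;
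\item $M^*(W,0)$ within any constant factor.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:np} with $t=1$. For the other two, choose $\eps<\e^{-t}-\eta$, with $\eta=0$ in the last claim. The two cases of the theorem then give $M^*(W,\eta)\le M$ and $M^*(W,\eta)>tM$.
\end{proof}

\section{Size of relaxations}\label{sec:size}

In this section all channels have input and output alphabet $[n]$.

\begin{theorem}\label{thm:size}
Fix $t\ge1$ and $0<\eps<\e^{-t}$. There are $c>0$ and $M_0$ such that the following holds for all $M\ge M_0$. Let $\cR\supseteq\cC_M$ be a relaxation, and assume that either
\begin{enumerate}
\item[(a)] $\cR$ has semidefinite size less than $n^{cM}$, and $n\ge n_0(M,t,\eps)$; or
\item[(b)] $\cR$ has linear size less than $n^{cM}$, and $M\le n^c$.
\end{enumerate}
Then there is a channel $W$ with
\[
\suc^{\cR}(W)=1\qquad\text{and}\qquad\suc^{\SR}(W,\lfloor tM\rfloor)\le1-\e^{-t}+\eps.
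\]
\end{theorem}

The relaxation need not be symmetric or efficiently constructible. The theorem also covers converses stated as semidefinite feasibility problems whose constraints are jointly affine in $W$ and in auxiliary variables, because the feasible channels then form a relaxation. Taking $M=\lfloor n^c\rfloor$ in (b) gives a lower bound of $2^{n^c}$ for large $n$.

\subsection{Lower bound}

The theorem follows from the next proposition, applied with $\eps/2$, together with~\eqref{eq:test}.

\begin{proposition}\label{prop:test}
Under the assumptions of Theorem~\ref{thm:size}, for suitable $c$, $M_0$ and $n_0$, there is a test $(\mu,T)$ such that
\begin{enumerate}
\item some $W\in\cR$ satisfies $\langle T,W\rangle>1-\eps$;
\item every $\tW\in\cC_{\lfloor tM\rfloor}$ satisfies $\langle T,\tW\rangle\le1-\e^{-t}+\eps$;
\item $\sum_x\mu(x)T(x,y)\le1/M$ for all $y$, and $\mu$ vanishes on some input.
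\end{enumerate}
\end{proposition}

We start from a system of constraints that is far from satisfiable but has no low-degree refutation. For such a system, let $\sat(z)$ be the fraction of constraints satisfied by an assignment $z$. Its \emph{constraint game} joins each constraint to the variables it reads. A variable is labeled by a value. A constraint is labeled by an assignment to its variables, which is admissible if it satisfies the constraint. The projections are restrictions. Clearly $\sat(z)$ is at most the value of this game.

\begin{lemma}\label{lem:base}
For every $0<\delta<1$ there are $q=2^\ell$ and $\theta>0$ with the following property. For all sufficiently large $M$, there is a system of $M$ constraints, each reading $q$ distinct variables of $\ell$ bits, with $m\in[M,2M]$ bits in total, such that
\begin{enumerate}
\item[(i)] the constraint game has value at most $\delta$;
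\item[(ii)] for no $\kappa<1$ is $\kappa-\sat$ a sum of squares of polynomials of degree at most $\theta M$ on $\{0,1\}^m$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:base}. For the rest of the argument, it matters that $q$ does not depend on $M$ and that the degree is linear in $M$.

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Take $k,K,\delta$ from~\eqref{eq:constants}, and take the system of Lemma~\ref{lem:base}. The function $f=1-\eps-\sat$ is positive on $\{0,1\}^m$, since $\sat\le\delta<1-\eps$. Let $N\ge M$ be an integer, to be chosen below.

\paragraph{Tests} For each tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ of functions $\lambda_i:[N]\to\{0,1\}$, we define a game $G_\lambda$ on the graph of the constraint game. A label now assigns to each bit a \emph{pointer} in $[N]$ in place of a value. Thus $\Gamma=[N]^\ell$ and $\Sigma=[N]^{\ell q}$, and the projections are again restrictions. A label is decoded by applying $\lambda_i$ to the pointer of bit $i$. A label of a constraint is admissible if its decoding satisfies the constraint.

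Decoding a labeling of $G_\lambda$ gives a labeling of the constraint game in which every satisfied edge stays satisfied. Hence $\val(G_\lambda)\le\delta$ for all $\lambda$. Let $(\mu,T_\lambda)$ be the test of $G_\lambda$. Only the admissible sets depend on $\lambda$, so all these tests have the same alphabets and the same $\mu$. The alphabets satisfy
\[
|\cX|\le2M\cdot M^k\,(2kN^\ell)^K,\qquad|\cY|=MN^{\ell q}.
\]
Since $N\ge M\ge2$, both are smaller than $N^B$ for an integer $B$ that depends only on $t$ and $\eps$. We choose
\[
N=2^b,\qquad b=\Big\lfloor\frac{\log_2n}{B}\Big\rfloor .
\]
For $n\ge2^B$ this gives $n^{1/(2B)}\le N\le n^{1/B}$. The requirement $N\ge M$ holds in case (a) for large $n_0$, and in case (b) for small $c$. We embed $\cX$ and $\cY$ in $[n]$, with $\mu=0$ on unused inputs and $T_\lambda=0$ on unused outputs. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, every $T_\lambda$ has properties 2 and 3.

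\paragraph{Codes} A vector of pointers $p\in[N]^m$ defines, by restriction, a labeling with $\pi_{uv}(a_u)=b_v$ on all edges. Let $W_p\in\cC_M\subseteq\cR$ be the corresponding channel~\eqref{eq:honest}, extended to the unused inputs without enlarging its range. This channel does not depend on $\lambda$. By Lemma~\ref{lem:complete},
\[
\langle T_\lambda,W_p\rangle=\sat\big(\lambda_1(p_1),\dots,\lambda_m(p_m)\big).
\]

\paragraph{Factorization} Suppose that no $T_\lambda$ has property 1. Then the affine functions $1-\eps-\langle T_\lambda,\cdot\rangle$ are nonnegative on $\cR$. Their values at the points $W_p$ form the matrix
\[
F(\lambda,p)=f\big(\lambda_1(p_1),\dots,\lambda_m(p_m)\big).
\]
Let $r$ be the size of $\cR$. By Lemma~\ref{lem:factor}, the positive semidefinite rank of $F$ in case (a), or its nonnegative rank in case (b), is at most $r+1$.

\paragraph{Semidefinite relaxations} Keep the rows with $\lambda_1=\dots=\lambda_m$ and the columns with $p_1<\dots<p_m$. This submatrix is the transpose of the matrix in Lemma~\ref{lem:LRS}. By Lemma~\ref{lem:base}(ii), we have $\deg_{\rm sos}(f)>2\theta M\ge\theta M+2$ for large $M$. Therefore, for $N\ge2m$,
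\[
r+1\ge C_f\Big(\frac{N}{\log N}\Big)^{\theta M/4}.
\]
The function $f$ does not depend on $n$. For $n$ large in terms of $M$, we obtain $r\ge N^{\theta M/5}\ge n^{\theta M/(10B)}$. This contradicts (a) for small $c$.

\paragraph{Linear relaxations} Identify $[N]$ with $\{0,1\}^b$ and keep the rows with $\lambda_i=g(w_i,\cdot)$ for $w_1,\dots,w_m\in\{0,1\}^b$, where $g$ is the function in Lemma~\ref{lem:KMR}. Up to scaling, this submatrix is the matrix of that lemma for $\bar f=f/\bE f$.

The function $\bar f+1/m$ is a positive multiple of $\kappa-\sat$ with $\kappa=1-\eps+\bE f/m$, and $\kappa<1$ once $M>1/\eps$. A nonnegative function of $d$ bits is the square of a polynomial of degree at most $d$. Lemma~\ref{lem:base}(ii) thus gives $\deg_+(\bar f+1/m)>\theta M$. We also have $\deg\bar f\le\ell q$. Finally, $b\ge C_0\log_2m$ holds for small $c$, because $m\le2M$ and $M\le n^c$. Therefore
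\[
r+1\ge N^{c_0(\theta M-8\ell q)}.
\]
For large $M$, we obtain $r\ge N^{c_0\theta M/4}\ge n^{c_0\theta M/(8B)}$. This contradicts (b) for small $c$.
\end{proof}

\subsection{Channel coding}

Let $\Lambda(x|y)$ be a channel with input $y$ and output $x$. The best average success probability for sending one of $M$ messages over $\Lambda$ is
\begin{align}\label{eq:coding}
\max_{\tW\in\cC_M}\ \frac1M\sum_{x,y}\Lambda(x|y)\tW(y|x).
\end{align}
Indeed, a deterministic $\tW$ is a decoder whose range is the codebook. Replacing $\cC_M$ by a relaxation gives a converse bound. The non-signaling relaxation gives the linear programming form of the coding meta-converse~\cite{PPV,Matthews}, which has ratio $1-\e^{-1}$ by~\cite{BF}.

\begin{corollary}\label{cor:coding}
Under the assumptions of Theorem~\ref{thm:size} with $t=1$, for suitable $c$, $M_0$ and $n_0$, there is a channel $\Lambda$ for which the converse bound given by $\cR$ exceeds $1-\eps$, while~\eqref{eq:coding} is at most $1-\e^{-1}+\eps$.
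\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:test} with $\eps/2$, and let $x_*$ be an input with $\mu(x_*)=0$. Set $\Lambda(x|y)=M\mu(x)T(x,y)$ for $x\ne x_*$, and put the remaining probability on $x_*$. This is possible by property 3. For every channel $\tW$, the objective in~\eqref{eq:coding} lies between $\langle T,\tW\rangle$ and $\langle T,\tW\rangle+1/M$. The claim follows from properties 1 and 2 when $M\ge2/\eps$.
\end{proof}

\subsection{Tightness}

We now show that the exponent in Theorem~\ref{thm:size} has the right order for $t=1$. In the spirit of the Sherali--Adams hierarchy~\cite{SA}, we condition on $j$ codewords and apply the meta-converse to the others.

For $0\le j\le M\le n$, let $\cR_j$ be the set of channels $\tW$ for which there are nonnegative numbers $\nu_S$, $A_S(y|x)$, $B_S(y|x)$ and $\zeta_S(y)$, indexed by the $j$-element sets $S\subseteq[n]$, such that $A_S(y|x)=0$ for $y\notin S$ and
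\begin{align}\label{eq:Rj}
\begin{aligned}
\sum_S\nu_S&=1,&\sum_y\big(A_S(y|x)+B_S(y|x)\big)&=\nu_S,\\
B_S(y|x)&\le\zeta_S(y),&\sum_y\zeta_S(y)&=(M-j)\nu_S,\\
\sum_SA_S&=\frac jM\tW,&\sum_SB_S&=\Big(1-\frac jM\Big)\tW.
\end{aligned}
\end{align}
The set $\cR_0$ is the meta-converse, and $\cR_M=\cC_M$.

\begin{proposition}\label{prop:upper}
Let $n\ge2$. The set $\cR_j$ is a relaxation of linear size at most $4n^{j+2}$. For every $\tW\in\cR_j$ there is $\tW^{\SR}\in\cC_M$ such that
\[
\tW^{\SR}(y|x)\ge\Big[1-\frac1\e\Big(1-\frac jM\Big)\Big]\tW(y|x)\qquad\forall x,y.
\]
In particular, $\cR_j$ has ratio $1-(1-j/M)/\e$.
\end{proposition}

\begin{proof}
Each $S$ contributes at most $1+nj+n+2n^2\le4n^2$ nonnegative variables, including slack variables. Let $\tW$ be deterministic with range inside an $M$-element set $S_0$. Take $\nu$ uniform on the $j$-element subsets of $S_0$. Let $A_S$ and $B_S$ be the parts of $\nu_S\tW$ with $y\in S$ and $y\notin S$, and let $\zeta_S$ be $\nu_S$ times the indicator of $S_0\setminus S$. This satisfies~\eqref{eq:Rj}, so $\cC_M\subseteq\cR_j$ by convexity.

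The rounding is immediate for $j=M$. Otherwise, let $M_1=M-j\ge1$. We combine the rejection sampling of~\cite[Proposition~2.1]{OFB} with a fallback to $S$.

\paragraph{Shared randomness} The parties share $S\sim\nu$ and $M_1$ independent samples from $\zeta_S/(M_1\nu_S)$. Together with the elements of $S$, these form a list of $M$ outputs.

\paragraph{Encoding} On input $x$, let $\rho=\sum_yB_S(y|x)/\nu_S\in[0,1]$. The sender accepts a sample $y$ with probability $B_S(y|x)/\zeta_S(y)$ and selects the first accepted sample. If there is none, she selects $y\in S$ with probability $A_S(y|x)/((1-\rho)\nu_S)$, or any entry of the list if $\rho=1$. She transmits the position of her choice.

\paragraph{Decoding} The receiver outputs that entry of the list.

\medskip
Given $S$, no sample is accepted with probability $(1-\rho/M_1)^{M_1}$. This number lies between $1-\rho$ and $\e^{-\rho}\le1-(1-\e^{-1})\rho$. An accepted sample has distribution proportional to $B_S(\cdot|x)$. Hence the output equals $y$ with probability at least
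\[
\frac{A_S(y|x)+(1-\e^{-1})B_S(y|x)}{\nu_S}.
\]
Averaging over $S$ and using the last line of~\eqref{eq:Rj} proves the inequality. The ratio follows as in~\cite[Corollary~2.2]{OFB}, because one minus the total variation distance of two distributions is the sum of their pointwise minima.
\end{proof}

For $0<\eps<\e^{-1}$, the choice $j=\lceil\e\eps M\rceil$ gives ratio $1-\e^{-1}+\eps$ with linear size at most $4n^{\e\eps M+3}$. In particular, the constant $c$ in Theorem~\ref{thm:size} must tend to zero with $\eps$ when $t=1$.

\section{Conclusion}

For classical channels with shared randomness, the ratio $1-\e^{-1}$ of~\cite{OFB} is the best constant achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. For large fixed $M$, improving it by a constant requires linear or semidefinite relaxations of size $n^{\Theta(M)}$, so the exponent has the same order as for enumerating all codebooks.

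Several questions remain. We have not determined how the best constant $c$ depends on $\eps$. Our semidefinite bound needs $n$ to be large in terms of $M$, and one may ask whether it holds throughout the range $M\le n^c$, as the linear bound does. It would also be interesting to prove a conditional running time bound $n^{\Omega(M)}$ for simulation, in analogy with~\cite{Manurangsi}. Finally, Lemma~\ref{lem:sound} relies on deterministic decoders, so our results make no claim about the entanglement-assisted success probability.

\appendix

\section{Deferred proofs}\label{app:base}

The construction below follows the method of~\cite{Grigoriev,Schoenebeck,Tulsiani}. We give the full argument because we need a bound on the value of the constraint game, which is stronger than a bound on $\sat$.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Choose $q=2^\ell\ge8$ so large that $w=\lceil\delta q/2\rceil$ satisfies $q^4/w!\le16^{-2/\delta}$. Identify $\bF_q$ linearly with $\bF_2^\ell$. Let $C\subseteq\bF_q^q$ be the Reed--Solomon code of polynomials of degree at most $3$. Any four coordinates of a uniform codeword are independent and uniform, so every nonzero word of $C^\perp$ has weight at least $5$. Put
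\[
\Delta=\ell q,\qquad s=\Big\lceil\frac M\Delta\Big\rceil,\qquad R=\frac{M}{21q^2\Delta^2},
\]
and assume that $M$ is large enough for $R\ge3$.

There are $q$ groups of $s$ variables with values in $\bF_q$. The number of bits is $m=\Delta s\in[M,2M]$. Each constraint $u\in[M]$ picks one uniformly random variable from each group and a uniform shift $\beta_u\in\bF_q^q$, all independently. Writing $z|_u\in\bF_q^q$ for the values of its variables, the constraint is $z|_u+\beta_u\in C$.

\paragraph{Value of the game} Fix $z$. Call $u$ \emph{close} if $z|_u+\beta_u$ agrees with some codeword in at least $w$ coordinates. These events are independent, and each has probability at most
\[
q^4\binom qwq^{-w}\le\frac{q^4}{w!}\le16^{-2/\delta}.
\]
Thus at least $\delta M/2$ constraints are close with probability at most $2^M16^{-M}$. There are $2^m\le4^M$ assignments. Except with probability $2^{-M}$, every $z$ therefore has fewer than $\delta M/2$ close constraints. If $u$ is not close, an admissible label of $u$ agrees with $z$ on fewer than $\delta q/2$ variables. This proves (i).

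\paragraph{Expansion} Fix a set of $a\le R$ constraints and reveal their $qa$ choices of variables one at a time. A choice is a \emph{repeat} if its variable was chosen before. Given the past, this has probability at most $a/s$. The probability that some set of $a$ constraints has at least $2a$ repeats is therefore at most
\[
\binom Ma\binom{qa}{2a}\Big(\frac as\Big)^{2a}\le\Big(\frac{\e^3q^2Ma}{4s^2}\Big)^a\le4^{-a}.
\]
The sum over $a\ge1$ is at most $1/3$. We can thus fix a system that satisfies (i) and in which every set of $a\le R$ constraints has at most $2a$ repeats. A variable chosen $i\ge2$ times accounts for $i-1\ge i/2$ repeats. Hence at most $4a$ of the choices in such a set fall on variables chosen more than once.

For $\gamma=(\gamma_u)_{u\in[M]}$ with $\gamma_u\in C^\perp$, define a vector $\partial\gamma$ indexed by the variables through
\[
\langle\partial\gamma,z\rangle=\sum_u\langle\gamma_u,z|_u\rangle\qquad\forall z.
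\]
Let $|\gamma|$ be the number of nonzero words $\gamma_u$, and let $|\alpha|$ be the Hamming weight of a vector $\alpha$. If $|\gamma|=a\le R$, then the words $\gamma_u$ have at least $5a$ nonzero entries in total. At least $a$ of these belong to variables chosen only once, and they cannot cancel. Therefore
\begin{align}\label{eq:expansion}
|\gamma|\le R\quad\Longrightarrow\quad|\partial\gamma|\ge|\gamma|.
\end{align}

\paragraph{Separating functional} Let $\mathrm{tr}:\bF_q\to\bF_2$ be the field trace, and set
\[
\chi_\alpha(z)=(-1)^{\mathrm{tr}\langle\alpha,z\rangle},\qquad\sigma(\gamma)=(-1)^{\mathrm{tr}\sum_u\langle\gamma_u,\beta_u\rangle}.
\]
The characters $\chi_\alpha$ form a basis of the real functions of $z$. A polynomial of degree at most $d$ in the bits involves only characters with $|\alpha|\le d$.

Call $\alpha$ \emph{derivable} if $\alpha=\partial\gamma$ for some $\gamma$ with $|\gamma|\le R/3$. By~\eqref{eq:expansion}, this $\gamma$ is unique. Define a linear functional $L$ by $L(\chi_\alpha)=\sigma(\gamma)$ in this case, and $L(\chi_\alpha)=0$ otherwise. Then $L(1)=1$. The indicator of constraint $u$ is the average of $\sigma(\gamma)\chi_{\partial\gamma}$ over all $\gamma$ that vanish outside $u$. Since $R\ge3$, the functional $L$ maps each of these terms to $1$. Hence $L(\sat)=1$.

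On vectors of weight at most $R/6$, write $\alpha\sim\alpha'$ if $\alpha+\alpha'$ is derivable. Suppose that $\alpha+\alpha'=\partial\gamma$ and $\alpha'+\alpha''=\partial\gamma'$ with $|\gamma|,|\gamma'|\le R/3$. Then~\eqref{eq:expansion} gives $|\gamma+\gamma'|\le|\alpha+\alpha''|\le R/3$. Thus $\sim$ is an equivalence relation, and within each class
\[
L(\chi_{\alpha+\alpha''})=L(\chi_{\alpha+\alpha'})\,L(\chi_{\alpha'+\alpha''}).
\]
Choose a representative $\alpha_0$ in each class. For $\psi=\sum_{|\alpha|\le R/6}\psi_\alpha\chi_\alpha$, we obtain
\[
L(\psi^2)=\sum_{\alpha_0}\Big(\sum_{\alpha\sim\alpha_0}\psi_\alpha L(\chi_{\alpha+\alpha_0})\Big)^2\ge0.
\]
Since $L(\kappa-\sat)=\kappa-1<0$, this proves (ii) with $\theta=1/(126q^2\Delta^2)$.
\end{proof}

\section{Lemmas}

\begin{lemma}[\cite{Petrank}]\label{lem:petrank}
There is $\eta_0>0$ such that it is NP-hard to distinguish $3$-colourable graphs from graphs in which every $3$-colouring leaves at least a fraction $\eta_0$ of the edges monochromatic.
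\end{lemma}

The $\tau$-fold parallel repetition of a game has $\tau$-tuples as its vertices, edges and labels, with admissibility and projections defined coordinatewise.

\begin{lemma}[\cite{Raz}]\label{lem:raz}
For all $\eta,\delta>0$ there is $\tau$ with the following property. If a projection game has label sets of size at most $6$ and value at most $1-\eta$, then its $\tau$-fold parallel repetition has value at most $\delta$.
\end{lemma}

The \emph{positive semidefinite rank} of a nonnegative matrix $F$ is the least $r$ such that $F(i,j)=\Tr[A_iB_j]$ for real positive semidefinite $r\times r$ matrices $A_i,B_j$. The \emph{nonnegative rank} is defined in the same way with diagonal matrices. Neither rank increases under transposition or under taking submatrices.

\begin{lemma}[\cite{Yannakakis,GPT}]\label{lem:factor}
Let $\cR$ have semidefinite (respectively linear) size $r$. Let $\phi_i$ be affine functions that are nonnegative on $\cR$, and let $W_j\in\cR$. Then the matrix $(\phi_i(W_j))_{i,j}$ has positive semidefinite (respectively nonnegative) rank at most $r+1$.
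\end{lemma}

\begin{proof}
Let $\cR$ be the image of the feasible matrices under an affine map $\Phi$. After restricting to the span of their ranges, we may assume that some feasible matrix is positive definite. Strong duality then gives $A_i\succeq0$ and $c_i\ge0$ with $\phi_i(\Phi(B))=\Tr[A_iB]+c_i$ for all feasible $B$. Choose a preimage $B_j$ of each $W_j$, and use the factors $A_i\oplus c_i$ and $B_j\oplus1$. In the linear case, linear programming duality gives diagonal factors.
\end{proof}

For $f:\{0,1\}^m\to\mathbb{R}_{\ge0}$, let $\deg_{\rm sos}(f)$ be the least $d$ such that $f$ is a sum of squares of polynomials of degree at most $d/2$ on $\{0,1\}^m$. Let $\deg_+(f)$ be the least $d$ such that $f$ is a sum of nonnegative functions that each depend on at most $d$ bits.

\begin{lemma}[\cite{LRS}, Theorem~1.8]\label{lem:LRS}
Let $f:\{0,1\}^m\to\mathbb{R}_{\ge0}$ have $\deg_{\rm sos}(f)=d+2$. There is $C_f>0$ such that the following holds for all $N\ge2m$. The matrix with entries $f(\lambda(p_1),\dots,\lambda(p_m))$, whose rows are indexed by $1\le p_1<\dots<p_m\le N$ and whose columns are indexed by $\lambda\in\{0,1\}^N$, has positive semidefinite rank at least $C_f(N/\log N)^{d/4}$.
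\end{lemma}

\begin{lemma}[\cite{KMR}, Theorem~1.7]\label{lem:KMR}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $f:\{0,1\}^m\to\mathbb{R}_{\ge0}$ have mean $1$ under the uniform distribution, and let $b\ge C_0\log_2m$. For $w,p\in\{0,1\}^b$, let $g(w,p)\in\{0,1\}$ be the sum modulo $2$ of the first bit of $w$, the first bit of $p$, and the inner product of $w$ and $p$. Then the matrix with entries $f(g(w_1,p_1),\dots,g(w_m,p_m))$, indexed by $(w_1,\dots,w_m)$ and $(p_1,\dots,p_m)$, has nonnegative rank at least
\[
2^{\,c_0b\,(\deg_+(f+1/m)-8\deg f)}.
\]
\end{lemma}

\end{document}
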